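# A (2/3 − ε)-APPROXIMATION FOR CONTINUOUS OBNOXIOUS FACILITY LOCATION ON PLANAR GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuous homogeneous $p$-Maximin problem asks for $p$ points of a graph, at nodes or inside edges, whose smallest mutual distance is as large as possible. Tamir (1991) gave a $\frac12$-approximation and showed that every ratio above $\frac23$ is NP-hard to achieve.

This paper closes the gap on planar graphs with arbitrary positive rational edge lengths. For every fixed $\varepsilon>0$ we find a $(\frac23-\varepsilon)$-approximation, with exactly $p$ points, in time polynomial in $p$ and the input length. Ratios above $\frac23$ remain NP-hard on planar graphs.

For graphs that become planar when a fixed number $q\ge1$ of nodes is deleted, we obtain the ratio $\frac35-\varepsilon$ and prove that every ratio above $\frac35$ is NP-hard.

**Key words.** location theory, obnoxious facilities, dispersion, planar graphs, approximation algorithms

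**AMS(MOS) subject classifications.** 90B80, 68W25, 05C10, 90C27

## 1. Introduction

Consider a connected undirected graph $G=(V,E)$ with positive rational edge lengths, and regard each edge as a segment. We write $A(G)$ for the set of all points on these segments and $d$ for the shortest path distance on $A(G)$. A set is *$\delta$-dispersed* if any two of its points are at distance at least $\delta$.

**The continuous homogeneous $p$-Maximin problem.** Given $G$ and $p\ge2$, find a $\delta$-dispersed set of $p$ points in $A(G)$ with $\delta$ as large as possible.

Only distances between the new facilities enter this objective. We denote the optimal value by $z^*$, and call a $\gamma z^*$-dispersed set of $p$ points a *$\gamma$-approximation*. Since $p$ points must be output, "polynomial" means polynomial in $p$ and the length of the input.

Tamir [17, Theorem 2.4], adapting a heuristic of Dyer and Frieze [7], showed that repeatedly choosing a farthest point gives a $\frac12$-approximation. He also showed that ratios above $\frac23$ are NP-hard [17, Proposition 2.1], and conjectured that $\frac12$ is best possible on general graphs. For finite metric spaces the optimality of $\frac12$ was proved by Ravi, Rosenkrantz, and Tayi [16]. Trees can be solved exactly [4], [17].

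Much of the later work fixes the distance and maximizes the number of points. For unit edge lengths, Grigoriev et al. [12] and Hartmann and Lendl [13] study the exact complexity of that problem, and Janßen [15] studies its approximability. On planar graphs the closest results are the bicriteria schemes of Eisenstat, Klein, and Mathieu [8] and of Fox-Epstein, Klein, and Schild [10]. They nearly preserve the distance, but may return only $(1-\varepsilon)p$ points, and so give no ratio for the $p$-Maximin problem. We know of no earlier ratio above $\frac12$ for planar graphs.

Call a graph *$q$-apex* if deleting some set of at most $q$ nodes makes it planar. For fixed $\varepsilon>0$ and $q\ge1$ our results are as follows.

| Graphs | Ratio in [17] | New polynomial-time ratio | NP-hard ratios |
|---|---|---|---|
| planar | $\frac12$ | $\frac23-\varepsilon$ (Theorem 2.9) | above $\frac23$ (Proposition 2.1) |
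| $q$-apex | $\frac12$ | $\frac35-\varepsilon$ (Theorem 3.3) | above $\frac35$ (Proposition 3.1) |

The main step is an exchange property (Proposition 2.5). Two 3-dispersed sets in a planar graph can be cut and crossed over so that the two resulting sets are 2-dispersed and no point is lost. Each point removed along the cut is replaced by the midpoint of a short path, and planarity lets us keep these midpoints apart.

Several supporting ideas are borrowed. Layering by distance from a root is due to Baker [1]. The planar graph of conflicts between two solutions is familiar from the analysis of local search [3]. Our dynamic program uses the shortcut partitions of Chang et al. [5], [6]. Its use of a few hubs per node is in the spirit of [5] and of Bourneuf and Pilipczuk [2].

## 2. The $p$-Maximin problem on planar graphs

We begin with the limit on what can be achieved. The reduction is the one in [17], applied to a planar graph.

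**PROPOSITION 2.1.** *For every $\gamma>\frac23$, finding a $\gamma$-approximation is NP-hard on planar graphs.*

*Proof.* The independent set problem is NP-hard on connected planar graphs [11]. Give the edges of such a graph length 1, and attach a pendant edge of length $\frac12$ to each node. An independent set of size $p$ yields $p$ tips that are 3-dispersed. Conversely, suppose $p$ points have mutual distances greater than 2. Moving each by at most $\frac12$ to an original node gives an independent set of size $p$. Thus $z^*\ge3$ or $z^*\le2$, according to the answer. □

**Bands and exchanges.** Fix a root node, and let the *height* $h(x)$ be the distance from the root to $x$. For $t\ge0$ the set $\{h\le t\}$ is connected. A *band of width $w$* is a set $\{t<h\le t+w\}$ with $t\ge0$.

Given finitely many disjoint bands, a point outside them is *even* or *odd* according to the number of bands below it. An *exchange* of finite sets $X,Y$ along these bands is a pair of sets $C,C'$ such that

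- $|C|+|C'|=|X|+|Y|$;
- $C$ agrees with $Y$ on even points and with $X$ on odd points;
- $C'$ agrees with $X$ on even points and with $Y$ on odd points.

**Sites, links, and cuts.** Until the end of Proposition 2.5, $G$ is drawn on the sphere without crossings, and $X,Y\subseteq A(G)$ are 3-dispersed. A *site* is a point in exactly one of $X,Y$. A *link* is a pair of sites at distance less than 2. It has one end in $X$ and one in $Y$. For each link $e$ fix a shortest path $P_e$ between its ends, with midpoint $m_e$.

**LEMMA 2.2.**

(a) *Every point of $X\cup Y$ that is not an end of $e$ is at distance greater than 2 from $m_e$.*

(b) *Let $e\ne f$ be links with ends $u\in e$, $v\in f$, $u\ne v$. The half of $P_e$ at $u$ and the half of $P_f$ at $v$ are disjoint.*

(c) *If $e,e'$ have no common end and $d(m_e,m_{e'})<2$, then every shortest path from $m_e$ to $m_{e'}$ avoids all sites and all paths $P_f$ with $f\neq e,e'$.*

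*Proof.* Both ends of $e$ are at distance less than 1 from $m_e$, which gives (a).

For (b), let $y$ be a common point. If $v\notin e$, the end of $e$ that lies in the same set as $v$ is at distance less than $2+1$ from $v$, which is impossible. Thus $v\in e$. Likewise $u\in f$, and so $e=f$, a contradiction.

For (c), every site is at distance greater than 2 from one of the two midpoints, so it is not on the path. The ends of $f$ can be named $u,v$ so that $u\notin e$ and $v\notin e'$. If the path met $P_f$, then (a) and the triangle inequality through a common point would give
$$4<d(m_e,u)+d(m_{e'},v)\le d(m_e,m_{e'})+d(u,v)<4. \qquad\square$$

By (a), $m_e$ lies on no other path $P_f$. The *core* of $e$ is the largest open subpath of $P_e$ that contains $m_e$ and avoids all sites and all other paths $P_f$. For a site $v$, let $T_v$ consist of $v$ and the subpaths leading from $v$ to the cores of its links. By (a) and (b), the closed connected sets $T_v$ are pairwise disjoint. Every point of $T_v$ is at distance less than 1 from $v$.

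A *cut* consists of disjoint sets of sites $Q,S$ and, for each $s\in S$, a *chosen link* from $s$ to a site $u_s\notin S$. The chosen link has *color 1* if $u_s\in(X\cap Q)\cup(Y\setminus Q)$, and *color 2* otherwise. We require that

1. every link with exactly one end in $Q$ has its other end in $S$;
2. the midpoints of any two chosen links of the same color are at distance at least 2.

The next lemma cuts off one prescribed part of the graph.

**LEMMA 2.3.** *Let $t\ge0$, let $K$ be a component of $\{h>t\}$, and let $K^*\subseteq K$ be a component of $\{h>t+30\}$. There is a cut with $Q\cup S\subseteq K$ and $S\subseteq\{t+4\le h\le t+26\}$ such that $Q$ contains all sites of $K^*$, and all or none of the sites of each other component of $\{h>t+30\}$.*

*Proof.* **An auxiliary graph.** Put $O=\{h\le t\}\cup\{h\ge t+30\}$. Let $\Omega$ be the union of $O$, the sites, and the paths $P_e$. Call a link $e$ *free* if $P_e$ misses $O$.

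The vertices of a multigraph $\Gamma$ are the components that remain when the cores of the free links are removed from $\Omega$. Its edges are these cores. It is a minor of a subdivision of $G$, and we give it the inherited drawing.

The *offset* of a site $v$ is $|h(v)-t-15|$. If the offset is at most 13, all links of $v$ are free and $T_v$ is a vertex of $\Gamma$, which we identify with $v$. Every other vertex of $\Gamma$ lies in $\{h<t+3\}$ or in $\{h>t+27\}$. Let $\alpha$ be the vertex containing $\{h\le t\}$, and $\omega$ the vertex containing $K^*$. The component of $\omega$ in $\Gamma-\alpha$ lies in $K$.

A *frontier* is a set $S$ of sites of offset at most 11 such that $\alpha$ and $\omega$ lie in different components $L$ and $R$ of $\Gamma-S$, and each member of $S$ has neighbors in both $L$ and $R$. The empty set is allowed. No member of a frontier is incident with parallel edges.

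Heights change by less than 2 along a link, so the sites of offset at most 1 separate $\alpha$ from $\omega$. A minimal separating subset of these sites is our initial frontier.

**Moving the frontier.** Let $r\in R$ be adjacent to $S$. To *advance to $r$*, define

- $R'$, the component of $R-r$ containing $\omega$;
- $S'$, the set of members of $S\cup\{r\}$ that have a neighbor in $R'$;
- $L'$, the component of $\Gamma-S'$ containing $\alpha$.

Then $r\in S'$ and $L\cup(S\setminus S')\subseteq L'$. The set $S'$ is a frontier provided that $r$ has a neighbor in $L'$ and has offset at most 11.

Each member of the frontier will *own* zero, one, or two of its neighbors in $L$. This number is its *rank*. Initially all ranks are zero. A member of rank 1 with exactly one neighbor in $R$ is called a *wire*. There are two moves.

(A) If a member $s$ of rank 0 has exactly one neighbor $r$ in $R$, advance to $r$. Then $s\in L'$, and we let $r$ own $s$.

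(B) If $r\in R$ is adjacent to a member of rank at most 1, and advancing to $r$ would give $r$ at least two neighbors in $L'$, advance to $r$ and let $r$ own two of them.

Since $r$ has no neighbor in $L$, newly owned vertices lie in $L'\setminus L$. Hence no vertex is ever owned twice. Every advance shrinks $R$.

First apply moves until none applies. Members of ranks 0, 1, 2 then have offsets at most 1, 3, 5, respectively.

If the frontier is now nonempty and consists only of wires, mark one of them and run the following loop. While no move applies, all members are wires, and the marked member is at distance less than 4 from another member, advance to the neighbor $r$ of the marked member in $R$. Let $r$ own the marked member, and pass the mark to $r$. After the loop, again apply moves until none applies.

No member has rank 0 in this second stage, so only (B) can occur. Unmarked members of rank 1 have offset at most 3. The marked member therefore always has offset less than 9, and members of rank 2 have offset less than 11. Thus every advance produces a frontier.

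In the final frontier $S$ no move applies. If $S$ is nonempty, it contains an *anchor*: a member that is not a wire, or is at distance at least 4 from all other members. Indeed, if a move followed the loop, the last such move created a member of rank 2. Otherwise the loop was not needed, or it stopped because an anchor was present.

Let $Q$ consist of the sites contained in the vertices of $R$. The ends of a link either lie in one vertex of $\Gamma$ or are joined by an edge of $\Gamma$, so requirement 1 holds. Each component of $\{h>t+30\}$ lies in a single vertex of $\Gamma$. Thus $Q$ and $S$ have all the stated properties, and it remains to choose the links.

**Choosing the links.** Put $k=|S|$. For $k\le1$ requirement 2 is vacuous, so assume $k\ge2$.

The *upper edges* of $s\in S$ are its edges to $R$. Its *lower edges* are the edges to the vertices it owns or, if its rank is 0, one arbitrary edge to $L$. Contract each of $L$ and $R$ to a vertex, and keep only $S$, these two vertices, and the upper and lower edges. The resulting plane graph $\Gamma'$ is $K_{2,k}$ with some edges repeated.

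Deleting the two ends of any edge leaves $\Gamma'$ connected, so parallel edges are consecutive and bound digons. We may therefore number $S$ cyclically as $s_1,\dots,s_k$, with $s_k$ an anchor, so that the remaining faces are quadrilaterals $\Phi_1,\dots,\Phi_k$, where $\Phi_i$ lies between $s_i$ and $s_{i+1}$. Indices are taken modulo $k$. Order the upper edges of $s_i$ from $\Phi_{i-1}$ to $\Phi_i$, and order its lower edges likewise.

Choose a link $e_i$ at $s_i$ as follows.

- A member of rank 2 chooses its first lower edge.
- A member of rank at most 1 that is not a wire chooses its first upper edge. It has at least two upper edges, because (A) does not apply.
- If $s_k$ is a wire, it chooses its lower edge.
- For $i=k-1,\dots,1$, if $s_i$ is a wire, it chooses whichever of its two edges differs in color from $e_{i+1}$.

The last choice is possible because the two edges of a wire have different colors: their other ends lie in the same one of $X,Y$, and exactly one of them is in $Q$. Observe that
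$$e_i\text{ lies on }\Phi_i\text{ only if }s_i\text{ is a wire.}\tag{2.1}$$

**No two chosen links have a common end.** Chosen lower edges end at owned vertices, which are distinct. Suppose that upper edges $e_i,e_j$, $i\ne j$, both end at $r\in R$. Each is the first upper edge of a member of rank at most 1. Consider the effect of advancing to $r$.

In $\Gamma$, contract $L$ together with one lower edge of each member of $S$. The upper edges appear around the new vertex in the cyclic order given above, and $e_i,e_j$ form a closed curve. The connected set $R'$ lies on one side of this curve. After interchanging $i$ and $j$ if necessary, none of the upper edges from $e_i$ up to $e_j$ ends in $R'$. Since $e_i$ and $e_j$ are first edges, $s_i,\dots,s_{j-1}$ have no neighbor in $R'$, and so they belong to $L'$. In particular $s_i$ is a neighbor of $r$ in $L'$.

Let $f$ be the upper edge following $e_i$. There are three cases.

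- If $f\ne e_j$ and $f$ ends at $r$, its other end is $s_{i+1}\in L'$, a second neighbor of $r$ in $L'$.
- If $f\ne e_j$ and $f$ does not end at $r$, it joins a member of $S\cap L'$ to a component of $R-r$ other than $R'$. That component lies in $L'$ and contains a second neighbor of $r$.
- If $f=e_j$, then $s_i$ is a wire and $j=i+1$. Since $s_i$ chose its upper edge, $i\ne k$. Hence $e_i$ and $e_j$ have different colors.

In the first two cases move (B) applies, a contradiction. The third is also impossible, because the color of a link is determined by its end $r$ outside $S$.

**The midpoints are far apart.** Suppose that chosen links $e\ne e'$ have $d(m_e,m_{e'})<2$. They have no common end, so $P_e$ and $P_{e'}$ are disjoint by Lemma 2.2(b).

Take a shortest path from $m_e$ to $m_{e'}$. Let $y$ be its last point on $P_e$, and let $y'$ be its first subsequent point on $P_{e'}$. We may reroute the part before $y$ along $P_e$, and the part after $y'$ along $P_{e'}$, and still have a shortest path. By Lemma 2.2(c), $y$ and $y'$ lie in the cores of $e$ and $e'$.

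Every point of the path is within distance 1 of one of the midpoints, so the path misses $O$. By Lemma 2.2(c) again, its part strictly between $y$ and $y'$ misses $\Omega$. Hence $e$ and $e'$ lie on a common face of $\Gamma$, and therefore of $\Gamma'$.

This face is some $\Phi_i$, and $\{e,e'\}=\{e_i,e_{i+1}\}$. By (2.1), $s_i$ is a wire. If $i=k$, then $d(s_k,s_1)\ge4$, and the midpoints are more than 2 apart, contrary to assumption. Thus $i\ne k$, and the two links have different colors. This proves requirement 2. □

The parts that remain uncut can be made small, so logarithmically many repetitions cut them all.

**LEMMA 2.4.** *Let $t\ge0$, let $j\ge0$ be an integer, and let $K$ be a component of $\{h>t\}$ with fewer than $2^j$ sites. There is a cut with $Q\cup S\subseteq K$ and $S\subseteq\{t+4\le h\le t+30j-4\}$ such that $Q$ contains all sites of $K$ of height greater than $t+30j$.*

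*Proof.* We use induction on $j$. If $j=0$, or if $K$ has no point above height $t+30$, take the empty cut.

Otherwise apply Lemma 2.3, choosing $K^*$ to have as many sites as possible. Any other component $K'\subseteq K$ of $\{h>t+30\}$ has fewer than $2^{j-1}$ sites. For each such $K'$ that has no site in $Q$, take the cut given by the induction hypothesis. Form the union of all these cuts and the first one.

Requirement 1 is inherited. The chosen links of the first cut lie below height $t+28$, and those of the cut in $K'$ lie inside $K'$. Hence all colors are unchanged. A midpoint chosen in $K'$ has height greater than $t+33$, so it is at distance greater than 3 from every point outside $K'$. Thus requirement 2 holds too. □

**PROPOSITION 2.5.** *Let $G$ be planar, and let $X,Y$ be 3-dispersed sets of at most $p$ points each. Along any finite family of disjoint bands of width*
$$w=30(\lfloor\log_2p\rfloor+2)\tag{2.2}$$
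*there is an exchange $C,C'$ in which both sets are 2-dispersed. Each point of $(C\cup C')\setminus(X\cup Y)$ lies in a band, at a height differing by at least 3 from both limits of that band.*

*Proof.* There are at most $2p<2^{w/30}$ sites. For a band $\{t<h\le t+w\}$, apply Lemma 2.4 to every component of $\{h>t\}$. As in that lemma, the union of these cuts is a cut $(Q_t,S_t)$. The set $Q_t$ contains all sites above the band and none below it.

Let $S$ be the union of the sets $S_t$. Let $Q$ consist of the sites outside $S$ that belong to an odd number of the sets $Q_t$. The two ends of a link that avoids $S$ belong to the same sets $Q_t$, so requirement 1 holds. Within each band the colors are either all preserved or all interchanged. Midpoints chosen in different bands are more than 6 apart. Hence $(Q,S)$ is a cut.

Let $M_c$ be the set of midpoints of the chosen links of color $c$, and put
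$$C=(X\cap Q)\cup\big(Y\setminus(Q\cup S)\big)\cup M_2,\qquad C'=(Y\cap Q)\cup\big(X\setminus(Q\cup S)\big)\cup M_1 .$$
Each site of $S$ has been replaced by one midpoint. So $|C|+|C'|=|X|+|Y|$, and $C,C'$ is an exchange.

By requirement 1, neither set contains both ends of a link. By the definition of the colors, a set that contains $m_e$ contains neither end of $e$. Lemma 2.2(a) and requirement 2 now show that both sets are 2-dispersed. The last assertion follows from the bounds on the heights in $S_t$. □

We next need to optimize within a range of heights, in time singly exponential in the length of the range. Three known results are used.

(T1) *Shortcut partitions* [6, Theorem 1.2]. There is a constant $c$ with the following property. For every $\theta>0$, the nodes of a connected planar graph with edge lengths can be partitioned into connected clusters of diameter at most $\theta$. Let $\hat G$ be obtained by contracting the clusters. For all nodes $u,v$, their clusters are joined in $\hat G$ by a path of at most $c\lceil d(u,v)/\theta\rceil$ edges, all of whose clusters meet one shortest path from $u$ to $v$. The construction in [6] is deterministic and takes polynomial time.

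(T2) *Weak coloring numbers* [14]. Given an order on the vertices of a graph, call $B'$ a *hub* of $B$ if $B'$ is the earliest vertex on some path of at most $\kappa$ edges from $B$ to $B'$. A planar graph has an order in which each vertex has at most $\binom{\kappa+2}{2}(2\kappa+1)$ hubs. The order is built in polynomial time from a decomposition into shortest paths.

(T3) *Radius and treewidth* [9]. A planar graph whose vertices are all within $D$ edges of one vertex has a tree decomposition of width $O(D)$, computable in polynomial time.

**LEMMA 2.6.** *Fix $\eta>0$. Let $G$ be planar with edge lengths at most 1. Let $W$ be a set of nodes whose heights lie in an interval of length $D\ge1$, and let each $u\in W$ have a radius $\rho(u)\in(0,3]$. In time $2^{O(D)}$ times a polynomial, with constants depending on $\eta$, one can find $W'\subseteq W$ such that*
$$d(u,v)\ge\rho(u)+\rho(v)-\eta\quad\text{for all distinct }u,v\in W',\tag{2.3}$$
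*and $W'$ is at least as large as every subset of $W$ that satisfies (2.3) with 0 in place of $\eta$.*

*Proof.* Apply (T1) with $\theta=\eta/4$, and put $\kappa=c\lceil6/\theta\rceil$. Let $\hat G_0$ be the subgraph of $\hat G$ induced by the clusters within $\kappa$ edges of a cluster meeting $W$. All nodes of these clusters are within distance $c'=(\kappa+1)(\theta+1)$ of $W$.

Let $t$ be the least height in $W$. If there are nodes of height less than $t-c'$, their clusters induce a connected subgraph disjoint from $\hat G_0$, which we contract to a center. Otherwise the center is the cluster of the root. Every node of $W$ is within distance $D+c'+1$ of a node of the center. By (T1), $\hat G_0$ is therefore a subgraph of a planar graph of radius $O(D)$. By (T3) it has a tree decomposition of width $O(D)$.

Order $\hat G_0$ by (T2). The clusters having a given hub induce a connected subgraph, since every cluster on a witnessing path also has that hub. So if we replace each cluster in each bag by all of its hubs, the bags containing a given hub still form a subtree. The new bags have size $O(D)$. For each $u\in W$, some bag contains the set $\Lambda(u)$ of hubs of its cluster.

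Choose a node $v_B$ in each cluster $B$. For $B\in\Lambda(u)$ put
$$g(u,B)=\theta\left\lceil\frac{d(u,v_B)-\rho(u)}{\theta}\right\rceil .$$
These numbers take $O(1)$ values. Call a subset of $W$ *admissible* if $g(u,B)+g(v,B)\ge0$ whenever $u,v$ are distinct members and $B\in\Lambda(u)\cap\Lambda(v)$.

By the triangle inequality, a set satisfying (2.3) with 0 in place of $\eta$ is admissible. Conversely, let $u,v$ belong to an admissible set, with $d(u,v)<6$. The path given by (T1) lies in $\hat G_0$, and its earliest cluster $B$ is a common hub. Since $B$ meets a shortest path from $u$ to $v$,
$$d(u,v)\ge d(u,v_B)+d(v,v_B)-2\theta\ge\rho(u)+\rho(v)-4\theta .$$
For $d(u,v)\ge6$, (2.3) is automatic. It thus suffices to find a largest admissible set.

Give each $u\in W$ its own leaf, with bag $\Lambda(u)$, and make the tree rooted and binary. The *profile* of a subset of the nodes below a bag lists, for each $B$ in the bag, the least value $g(u,B)$ in the subset, or $\infty$ if there is none. For each bag and each of its $2^{O(D)}$ profiles, store a largest admissible subset.

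Admissible sets from two children have an admissible union exactly when their entries have a nonnegative sum at every hub common to the two bags. The profile of the union is determined by the two profiles. The tables can therefore be computed from the leaves up within the stated time. □

The algorithm is stated with parameters, so that it can be reused in §3. Fix $0<\eta\le\frac12$ and $1\le b\le a\le5$. Let $G$ be planar with edge lengths at most $\eta$. Let $U\subseteq U^+$ be sets of nodes, and let $w\ge1$. We assume the following.

(E) *Any two $a$-dispersed subsets of $U$ with at most $p$ nodes each have, along any finite family of disjoint bands of width $w$, an exchange consisting of $b$-dispersed subsets of $U^+$.*

Put $M=2w+18$. For $j\ge0$, *zone $j$* is $\{jM\le h<(j+1)M\}$. It contains two bands of width $w$, starting at heights $jM+6$ and $jM+12+w$. The band of width 6 between them is the *barrier* of the zone. At any time either the even-numbered or the odd-numbered zones are *active*.

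**ALGORITHM 2.7.**

*Step 0.* Set $X=\emptyset$, and make the even-numbered zones active.

*Step 1.* Let $F_1$ be the part of $X$ in the inactive zones. The candidates are the nodes of $U^+$ in active zones that are at distance at least $b-\eta$ from $F_1$. Give them radius $b/2$. Apply Lemma 2.6 to the candidates of each active zone. Let $X_1$ be the union of $F_1$ and the resulting sets.

*Step 2.* Let $F_2$ be the part of $X$ in the barriers of the active zones. Among the nodes outside these barriers and at distance at least $b$ from $F_2$, the candidates are

- the nodes of $U$ in inactive zones, with radius $(a+\eta)/2$;
- the nodes of $U^+$ in active zones, with radius $b/2$.

These barriers split the remaining heights into intervals of length less than $2M$. Apply Lemma 2.6 to the candidates of each interval. Let $X_2$ be the union of $F_2$ and the resulting sets.

*Step 3.* If $X_1$ or $X_2$ has at least $p$ points, output $p$ of them and stop. Otherwise, if $|X_2|>|X|$, set $X=X_2$, interchange the active and inactive zones, and go to Step 1. Otherwise report failure.

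**LEMMA 2.8.** *Algorithm 2.7 runs in time $2^{O(w)}$ times a polynomial, and any output is a $(b-\eta)$-dispersed subset of $U^+$. If (E) holds and $U$ contains an $(a+\eta)$-dispersed set $Y$ of $p$ nodes, the algorithm does not fail.*

*Proof.* There are at most $p$ iterations, which gives the time bound. We claim that each iteration starts with a $(b-\eta)$-dispersed set $X\subseteq U^+$ of fewer than $p$ points, whose part $X^\circ$ in the active zones is an $a$-dispersed subset of $U$.

Candidates treated in different calls of Lemma 2.6 within one step are at distance at least 6. Hence, if the claim holds for $X$, then $X_1$ and $X_2$ are $(b-\eta)$-dispersed subsets of $U^+$. The part of $X_2$ in the inactive zones is an $a$-dispersed subset of $U$. The claim follows by induction.

Now apply (E) to $X^\circ$ and $Y$, along the two bands of every nonempty active zone. Let $C,C'$ be the exchange. The odd points are exactly the points in the barriers of the active zones.

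The set $C'$ agrees with $X^\circ$ on even points, so it lies in the active zones. Each of its points either belongs to $X^\circ$, or lies in a band or barrier of an active zone and is then at distance at least 6 from $F_1$. Thus $C'$ is a $b$-dispersed set of candidates in Step 1, and
$$|X_1|\ge|X|-|X^\circ|+|C'|.$$

The set $C$ agrees with $X^\circ$ on odd points and with $Y$ on even points. So it contains $F_2$, and $C\setminus F_2$ consists of candidates in Step 2. If one of two points of $C$ lies in an inactive zone, then either both belong to $Y$ or they are at distance at least 6. Hence any two points of $C\setminus F_2$ are at least the sum of their radii apart, and $|X_2|\ge|C|$.

Adding the two inequalities and using $|C|+|C'|=|X^\circ|+p$ gives
$$|X_1|+|X_2|\ge|X|+p .$$
If $|X_1|<p$, then $|X_2|>|X|$. So Step 3 never reports failure. □

**THEOREM 2.9.** *For every fixed $\varepsilon>0$, a deterministic polynomial algorithm finds a $(\frac23-\varepsilon)$-approximation to the continuous homogeneous $p$-Maximin problem on planar graphs.*

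*Proof.* Fix a small rational $\eta>0$, and let $\ell$ be the largest edge length. Points spaced $\ell/p$ apart on a longest edge show that $z^*\ge\ell/p$. Also $z^*\le|E|\ell$. We try all values $\delta=(1+\eta)^i\ell/p\le|E|\ell$ with integer $i\ge0$, and return the best solution found. One of these values satisfies $z^*/(1+\eta)\le\delta\le z^*$. Consider that value.

Scale the lengths so that $\delta=3+2\eta$. Subdivide each edge into $O(p/\eta)$ edges of length at most $\eta$. Moving the points of an optimal solution to nearest nodes gives a $(3+\eta)$-dispersed set of $p$ nodes.

Let $U=U^+$ be the set of all nodes, put $a=3$ and $b=2-\eta$, and define $w$ by (2.2). Property (E) follows from Proposition 2.5 on moving each new point to a nearest node. The point moves by at most $\eta/2$ and stays in its band.

By Lemma 2.8, Algorithm 2.7 returns $p$ points that are $(2-2\eta)$-dispersed. Its running time is polynomial because $2^{O(w)}=p^{O(1)}$. The ratio obtained is at least
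$$\frac{2-2\eta}{(3+2\eta)(1+\eta)},$$
which exceeds $\frac23-\varepsilon$ when $\eta$ is small enough. □

*Remark* 2.10. The greedy bound in [17] also holds when the facilities are confined to an arbitrary compact subset of $A(G)$. In that generality $\frac12$ cannot be improved, even on planar graphs, unless P = NP. Indeed, with unit lengths and facilities confined to nodes, the optimal value is at least 2 if there is an independent set of size $p$, and at most 1 otherwise. The freedom to use interior points of edges is therefore essential in Theorem 2.9.

## 3. The $p$-Maximin problem on $q$-apex graphs

A single additional node lowers the threshold.

**PROPOSITION 3.1.** *For every $\gamma>\frac35$, finding a $\gamma$-approximation is NP-hard on 1-apex graphs.*

*Proof.* Take two disjoint copies of a connected planar graph $G_0$ that has at least one edge. Replace each edge by two edges of length 1 that meet at a new *middle node*. Attach a pendant edge of length $\frac12$ to each original node. Finally, join a new node $v_0$ to every middle node by an edge of length 1. Deleting $v_0$ leaves a planar graph. Put $p=2k$.

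Nonadjacent original nodes are at distance 4. So an independent set of size $k$ in $G_0$ yields $2k$ tips that are 5-dispersed.

Conversely, suppose that $2k$ points have mutual distances greater than 3. Move each by at most $\frac12$ to an original node, a middle node, or $v_0$. The resulting nodes have mutual distances greater than 2. They cannot include $v_0$, which is within distance 2 of all original and middle nodes, and they include at most one middle node. Hence at least $2k-1$ of them are pairwise nonadjacent original nodes, and one copy of $G_0$ contains $k$ of these.

Thus $z^*\ge5$ if $G_0$ has an independent set of size $k$, and $z^*\le3$ otherwise. □

The matching algorithm rests on a second exchange, which needs no planarity and moves points only a short way.

**LEMMA 3.2.** *Let $X,Y$ be 5-dispersed sets in any graph. Along any finite family of disjoint bands of width 10 there is an exchange consisting of 3-dispersed sets. Each new point has height within 4 of the middle height of a band. It lies on a path of length less than 3 between two points of $X\cup Y$, at distance 1 from one end.*

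*Proof.* Define sites as before, but now link two sites if their distance is less than 3. Let $Q_0$ consist of the sites that lie strictly above an odd number of the middle heights of the bands. Form $Q$ by adding to $Q_0$ every site that has at least one link and all of whose links lead to $Q_0$.

Let $v\notin Q$ be linked to a site of $Q$. That site is in $Q_0$, since links from $Q\setminus Q_0$ lead only to $Q_0$. As $v\notin Q$, it is also linked to some $u\notin Q_0$. The link to $v$ shows that $u\notin Q$. These two neighbors of $v$ are at least 5 apart, so $d(v,u)>2$. Move $v$ a distance 1 along a shortest path to $u$. Its new position is at distance less than 2 from $u$.

After doing this for all such $v$, put
$$C=(X\cap Q)\cup(Y\setminus Q),\qquad C'=(Y\cap Q)\cup(X\setminus Q),$$
with the moved points in their new positions.

Two points that come from the same one of $X,Y$ remain at distance at least $5-2=3$. Now take sites $x\in X\cap Q$ and $y\in Y\setminus Q$. If $y$ was not moved, it is not linked to $x$. If it was moved, it is within distance 2 of a point of $X$ other than $x$. In both cases the distance is at least 3. Thus $C$ is 3-dispersed, and so is $C'$ by symmetry. No point is lost.

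Each moved site, and each site of $Q\setminus Q_0$, has a link crossing a middle height. Hence all changes take place within 4 of such a height, and $C,C'$ is an exchange. □

**THEOREM 3.3.** *For every fixed $q$ and $\varepsilon>0$, a deterministic polynomial algorithm finds a $(\frac35-\varepsilon)$-approximation to the continuous homogeneous $p$-Maximin problem on $q$-apex graphs.*

*Proof.* Find by enumeration a set $Z$ of at most $q$ nodes whose deletion leaves a planar graph. Try values of $\delta$ and subdivide as in Theorem 2.9, now scaling so that $\delta=5+2\eta$. For $\delta\le z^*$ there is a $(5+\eta)$-dispersed set $Y$ of $p$ nodes.

Each node of $Z$ is at distance less than $(5+\eta)/2$ from at most one point of $Y$. So the set $Y_0=\{y\in Y: d(y,Z)<(5+\eta)/2\}$ has at most $q$ members, and we may try all possibilities for it. Assume $|Y_0|<p$, since otherwise we are done. Define sets of nodes
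$$U=\{u: d(u,Z)\ge(5+\eta)/2,\ d(u,Y_0)\ge5+\eta\},$$
$$U^+=\{u: d(u,Z)\ge3/2,\ d(u,Y_0)\ge3\}.$$

Join the components of $G-Z$ in a tree-like fashion by new paths of length 6, subdivided into edges of length at most $\eta$. This gives a connected planar graph $G'$, with distance $d'$. For nodes $u,v$ of $G-Z$,
$$d'(u,v)\ge\min\{d(u,v),6\},\qquad d(u,v)\ge\min\{d'(u,v),\ d(u,Z)+d(v,Z)\}.\tag{3.1}$$
In particular $Y\setminus Y_0\subseteq U$ is $(5+\eta)$-dispersed in $G'$.

We check (E) in $G'$ with $a=5$, $b=3-\eta$, and $w=10$. Apply Lemma 3.2 to two 5-dispersed subsets of $U$. Each new point lies on a path of length less than 3 between nodes of $U$, and such a path uses no new edge. Move the point to a nearest node on that path. It stays in its band, and its distance in $G$ from $U$ is at most $1+\eta/2$. Hence it belongs to $U^+$, and (E) holds.

By Lemma 2.8 we find $p-|Y_0|$ nodes of $U^+$ that are $(3-2\eta)$-dispersed in $G'$. By (3.1) and the definition of $U^+$, these nodes together with $Y_0$ are $(3-2\eta)$-dispersed in $G$. The ratio is at least $(3-2\eta)/((5+2\eta)(1+\eta))$, which exceeds $\frac35-\varepsilon$ for small $\eta$. □

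## 4. Summary

For the continuous homogeneous $p$-Maximin problem, the greedy ratio $\frac12$ has been raised to $\frac23-\varepsilon$ on planar graphs and to $\frac35-\varepsilon$ on $q$-apex graphs. Unless P = NP, the supremum of the ratios achievable in polynomial time is exactly $\frac23$ for planar graphs, and exactly $\frac35$ for $q$-apex graphs with any fixed $q\ge1$.

The degree of the polynomial running time depends on $\varepsilon$ in the planar case and on $q$ in the $q$-apex case. We have not shown that $\frac23$ and $\frac35$ themselves are attained. We also leave open whether $\frac35-\varepsilon$ can be achieved on every class of graphs that excludes a fixed minor.
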